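# Full Rank Is Not Enough: Towards Understanding When the Feed-Forward Layer of a Transformer Loses Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dual-model account of in-context learning, the feed-forward (FFN) layer acts on the attention output through a square matrix $W_F$, whose rank has been proposed as a guide to information loss. We ask how many attention outputs share one token representation when $W_F$ has full rank. For Gaussian weights and any hidden width that is a fixed multiple, at least $2.75$, of the token dimension $d$, the answer is $e^{\Theta(d)}$ with high probability. Our lower bound on the exponent does not depend on the width, and no decoder recovers the attention output with vanishing relative error. We then add a skip connection of strength $c$ and find a sharp transition. Every $c>0$ makes the local matrix invertible at all inputs, yet the logarithm of the number of preimages has order $(1-c)^2d$ for all $c<1$. The number is at most polynomial at $c=1$ and is exactly one for $c>1$. The lower bounds hold for typical weights and come from an entropy comparison.

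## 1 Introduction

One line of work explains in-context learning (ICL) by identifying the forward pass of attention with the training of another model (Dai et al., 2022). Ren and Liu (2024) construct such a dual model for softmax attention and interpret its training as representation learning. They also treat a whole Transformer layer. Once the active ReLU neurons are fixed, the FFN becomes a matrix $W_F$ that transforms the labels of the dual model.

Inactive neurons can lower the rank of $W_F$. Ren and Liu therefore argue that the hidden layer should be wide, so that information is not lost. In their experiment, the upper bound on the rank saturates once the width reaches $2.75d$. They give a similar explanation for their regularized attention, where a multiple of the identity restores full rank.

However, the rank only compares inputs that activate the same neurons. Inputs with different activation patterns may still receive the same representation. The injectivity threshold for a ReLU layer (Maillard et al., 2023; Xie, 2026) does not settle this, because it concerns the hidden vector before it is projected back to $\mathbb R^d$. This leaves a question: *When $W_F$ has full rank, how many attention outputs receive the same token representation, and what makes this number equal to one?*

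We answer this question for Gaussian weights. First, we show that a typical representation has exponentially many preimages, however large the width ratio is. Then we show that the true input has exponentially small posterior probability and cannot be decoded. Finally, we add a multiple of the identity and determine the exact strength at which the loss disappears, together with the order of the loss below it.

## 2 Preliminaries

### 2.1 One Transformer Layer and Its Dual Model

Given context tokens $X$ and a query token $x'$, the attention output is
$$h=W_VX\,\mathrm{softmax}\big((W_KX)^TW_Qx'/\sqrt d\big)\in\mathbb R^d .$$
We write $n$ for the hidden width and take zero biases. For $c\ge0$, define
$$F_c(h)=ch+W_2\,\mathrm{ReLU}(W_1h),\qquad W_1\in\mathbb R^{n\times d},\quad W_2\in\mathbb R^{d\times n}.$$
Ren and Liu study the layer with $c=0$.

The *mask* $I_M(h)$ is the diagonal $0/1$ matrix marking the positive coordinates of $W_1h$. Put
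$$W_F(h)=W_2I_M(h)W_1,\qquad J(h)=cI+W_F(h),$$
so that $F_c(h)=J(h)h$. By Theorem B.1 of Ren and Liu, $F_0(h)$ is the test prediction of a dual model trained with labels $W_FW_Vx_i$.

### 2.2 Random Weights and Information Loss

The entries of $W_1$ and $W_2$ are independent, with laws $N(0,2/d)$ and $N(0,1/n)$ respectively. Thus $\mathbb E\|F_0(h)\|^2=\|h\|^2$, and $c$ is the strength of the skip connection relative to the FFN. Other variances reduce to this case by scaling.

We let $d\to\infty$ with $c$ fixed and
$$n/d\to\gamma\in[11/4,\infty).$$
"With high probability" (w.h.p.) refers to this limit. Unspecified constants may depend on $\gamma$ and $c$.

Our first measure of information loss is the number of preimages,
$$\mathcal N_c(h)=\#\{h'\in\mathbb R^d:F_c(h')=F_c(h)\}.$$
By rotation invariance and homogeneity, its law is the same for every $h\ne0$ independent of $W=(W_1,W_2)$. Statements about it therefore apply to any fixed prompt and attention weights with nonzero output.

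Our second measure takes $h\sim N(0,I_d)$. It is the posterior probability $\Pi$ of the true $h$, given $W$ and $F_c(h)$.

We write $\mathsf H$ for differential entropy, $\mathsf I$ for mutual information, and $\mathrm{mmse}$ for the minimum mean squared Euclidean error. These are conditioned on $W$ and averaged over $W$, unless stated otherwise. Logarithms are natural, $x_\pm=\max(\pm x,0)$, and $\xi$ denotes fresh standard Gaussian noise.

## 3 Connecting the FFN Layer with Information Loss

### 3.1 The Number of Colliding Attention Outputs

**Theorem 3.1.** *Let $h\neq0$ be independent of $W$. With high probability, $W_F(h)$ has rank $d$ and*
$$e^{sd}\le\mathcal N_0(h)\le2^n .$$
*One can take $s=10^{-5}$ for all $\gamma\ge11/4$, and $s=1/220$ for all $\gamma\ge4$.*

The proof is in Appendix A. We discuss two consequences.

**Colliding Prompts:** Suppose that $W_V$ is onto. Adding one vector $a$ to every context token, with the query fixed, shifts all logits equally. The attention weights do not change, and $h$ becomes $h+W_Va$. Hence exponentially many translates of a prompt have the same attention weights and the same final query representation. Their dual models use pairwise different masks and make the same test prediction.

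**Where the Loss Occurs:** When $W_F(h)$ has rank $d$, the hidden vector determines $h$. The collisions are therefore created by $W_2$. They depend on the output dimension being exactly $d$, as it is in a Transformer. One more Gaussian row would almost surely separate the finitely many colliding hidden vectors.

### 3.2 Recovering the Attention Output

A large number of preimages would matter little if all but one were implausible, or if they were all close together. The next theorem excludes both possibilities. Put $s_c=10^{-5}(1-c)^2$, except that $s_0=1/220$ when $\gamma\ge4$.

**Theorem 3.2.** *Let $0\le c<1$ and $h\sim N(0,I_d)$. With high probability,*
$$\Pi\le e^{-s_cd}\qquad\text{and}\qquad\mathcal N_c(h)\ge e^{s_cd}.$$
*Moreover, there is $\kappa>0$ such that every decoder $\hat h=\hat h(F_c(h),W)$ satisfies $\|\hat h-h\|\ge\kappa\|h\|$ with high probability.*

The proof is in Appendix A. The decoder knows the weights, sees the output without noise, and has unlimited computation.

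### 3.3 Local Volume versus Output Entropy

An injective map changes entropy by the mean log-determinant of its Jacobian. We show that the output entropy of $F_c$ falls short of this amount by order $d$.

Let $\beta=\gamma/2$. For $0\le c<1$, let $t\in(0,1]$ solve $(1-t)(1-t/\beta)=c^2$, and set $\mu_0=1-t/\beta$. Define
$$\begin{aligned}\Lambda&=(1-t)\log c^2+\int_0^t\log\big[(1-x)(1-x/\beta)\big]dx\\&=\log\mu_0+c^2/\mu_0-1+\beta(\mu_0-1-\log\mu_0),\end{aligned}\tag{1}$$
with $0\log0=0$. Both lines equal $(1-\beta)\log\mu_0-2t$.

**Proposition 3.3.** *In the setting of Theorem 3.2, $\frac2d\log|\det J(h)|\ge\Lambda-o(1)$ with high probability.*

**Proposition 3.4.** *In the same setting, let $y=F_c(h)+\sqrt\Delta\,\xi$. For every sufficiently small fixed $\Delta>0$,*
$$\limsup_{d\to\infty}\tfrac2d\big[\mathsf H(y)-\mathsf H(h)\big]<\Lambda-2s_c .$$

The proofs are in Appendices B and C.

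**The Role of the ReLU Kink:** The entropy bound has a free parameter, an angle $\vartheta$ of uncertainty about $h$. As $\vartheta\to0$, the bound tends to $\Lambda$. A positive angle costs order $\vartheta^2$. However, a fraction of order $\vartheta$ of the neurons then has uncertain sign, which lowers the bound by order $t\vartheta$. The best angle gains order $t^2$, and $t\ge1-c$.

## 4 FFN Modification Inspired by Regularized Attention

Lemma D.1 of Ren and Liu notes that any sufficiently small nonzero multiple of the identity gives the attention matrix full rank. The analogue holds for the FFN: for each $c>0$, almost surely all $2^n$ matrices $cI+W_2I_MW_1$ are invertible. Restoring the information takes much more.

**Theorem 4.1.** *Let $h\ne0$ be independent of $W$.*

1. *If $0\le c<1$, then w.h.p. $\;10^{-5}(1-c)^2d\le\log\mathcal N_c(h)\le3(1-c)^2n$.*
2. *If $c=1$, then w.h.p. $\mathcal N_c(h)\le d^{O(1)}$.*
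3. *If $c>1$, then $\mathcal N_c(h)=1$ with probability $1-e^{-\Omega(d)}$.*

The proof is in Appendix D.

**Width versus Skip Strength:** The threshold does not depend on $\gamma$. Throughout our range, the width has no effect on whether an amount of information of order $d$ is lost. This happens exactly when the skip connection is weaker than the FFN branch.

**Comparison with the Contraction Criterion:** Invertible residual networks keep the Lipschitz constant of the branch below the skip strength (Behrmann et al., 2019). The usual sufficient condition $c>\|W_1\|\|W_2\|$ requires roughly $c>6.36$ at $\gamma=4$. It gives injectivity at all inputs simultaneously. Theorem 4.1 shows that the threshold at any given input is $1$.

## 5 Related Work

Puthawala et al. (2022) study injective ReLU networks. Maillard et al. (2023) predict that a Gaussian ReLU layer becomes injective at a width ratio near $6.698$, and Xie (2026) characterizes this threshold. Theorem 3.1 holds on both sides of it. Nikolaou et al. (2025) prove generic injectivity of language models on discrete prompts, which is compatible with collisions between continuous representations. Montúfar et al. (2014) construct networks that fold their input space, whereas we count the folds of random weights.

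For $c=0$, recovering $h$ is compressed sensing with a random generative prior. Replica formulas for noisy observations were proved for one layer by Barbier et al. (2019) and for two layers by Gabrié et al. (2018). At $c=0$, our inequality (8) is a one-sided bound of this type. Aubin et al. (2020) locate the perfect recovery threshold for ReLU priors, and the square FFN lies exactly on that threshold. We determine what happens there without noise, and we allow a skip connection, which these layered models do not contain. Our interpolation draws on the incremental approach of Reeves and Pfister (2016) and the adaptive interpolation of Barbier and Macris (2019). The relation between entropy, Jacobians and information loss is classical (Geiger and Kubin, 2018).

Kac–Rice calculations give transitions in the *expected* number of equilibria of random systems (Wainrib and Touboul, 2013; Fyodorov and Khoruzhenko, 2016; Ipsen and Forrester, 2018), and our upper bounds use this method. A large expectation does not imply a large typical count. Typical counts have been obtained by second moments for Gaussian polynomial systems (Subag, 2023). They have also been computed by replicas for non-gradient systems, where the exponent likewise vanishes quadratically (Lacroix-A-Chez-Toine et al., 2026). To our knowledge, neither the high-probability lower bound nor the sharp transition was known for ReLU feed-forward layers.

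## 6 Conclusion

A Gaussian ReLU FFN with full-rank $W_F$ is exponentially many-to-one at a typical output. Widening it does not remove the loss, while a skip connection stronger than the branch does.

Our analysis has three limitations.

1. It concerns random weights without biases or layer normalization. Other weights can be lossless, as $\mathrm{ReLU}(h)-\mathrm{ReLU}(-h)=h$ shows.
2. It gives the order of the exponent but not its exact value. The statements are asymptotic, and we report no experiments.
3. The constant $11/4$ is not optimized, and we do not settle the range $2<\gamma<11/4$.

## A Details of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* Call $x$ *regular* if $W_1x$ has no zero coordinate and $J(x)$ is invertible. Distinct regular preimages of a point have distinct masks. The remaining inputs are mapped into finitely many proper subspaces. By Proposition 3.3, the event $\mathcal R$ that $h$ is regular holds w.h.p.

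Let $\varphi$ be the standard Gaussian density. Given $W$, the law of $F_c(h)$ restricted to $\mathcal R$ has density
$$p(z)=\sum_{x\text{ regular},\,F_c(x)=z}\frac{\varphi(x)}{|\det J(x)|}.$$
On $\mathcal R$, the posterior probabilities are proportional to the summands. Thus
$$-\log\Pi=\log p(F_c(h))-\log\varphi(h)+\log|\det J(h)| .$$

Let $p_\Delta$ be the density of $y$ given $W$. Integrating first over $F_c(h)$ gives $\mathbb E[\mathbf 1_{\mathcal R}\,p_\Delta(y)/p(F_c(h))]\le1$. By Markov's inequality and Lemma C.1 below, w.h.p.
$$\log p(F_c(h))\ge\log p_\Delta(y)-\sqrt d=-\mathsf H(y)-o(d).$$
Also $-\log\varphi(h)=\mathsf H(h)+o(d)$ w.h.p. Propositions 3.3 and 3.4 now give $\Pi\le e^{-s'd}$ w.h.p. for some $s'>s_c$.

Summing over the posterior gives $\mathbb E[\mathbf 1_{\mathcal R}/(\Pi\mathcal N_c(h))]\le1$. Hence w.h.p. $\mathcal N_c(h)\ge e^{-\sqrt d}/\Pi\ge e^{s_cd}$.

For the decoder, note that w.h.p. $\|W_1\|\le C$, $\|h\|^2\le2d$, and at most $\sqrt\kappa\,n$ coordinates of $W_1h$ lie in $[-\sqrt\kappa,\sqrt\kappa]$. If also $\|\hat h-h\|<\kappa\|h\|$, the masks of $h$ and $\hat h$ differ in at most $\sqrt\kappa\,n+2C^2\kappa d$ places.

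For small $\kappa$, at most $e^{s_cd/2}$ regular preimages have masks this close to that of $\hat h$. This list is determined by $(F_c(h),W)$. The probability that $h$ belongs to it while $\Pi\le e^{-s_cd}$ is therefore at most $e^{-s_cd/2}$. ∎

*Proof of Theorem 3.1.* The lower bound follows from Theorem 3.2 and the invariance noted in Section 2.2.

Almost surely, $W_2I_MW_1$ is invertible for every mask with at least $d$ active neurons, and each such mask contributes at most one preimage. W.h.p. the mask of $h$ is of this kind.

A smaller mask produces outputs in the span of fewer than $d$ columns of $W_2$. Almost surely $F_0(h)$ is outside this span, since it involves another, independent column with a nonzero coefficient. ∎

## B Proof of the Determinant Bound

For a positive semidefinite $\Gamma$ with principal submatrices $\Gamma_S$, put
$$Z(\Gamma)=\sum_{S\subseteq[d]}c^{2(d-|S|)}\,|S|!\,\det\Gamma_S .$$
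This is nondecreasing in the semidefinite order.

**Lemma B.1.** *Let a matrix have rows $ce_i+a_i$, with independent $a_i\sim N(0,\Gamma)$. Its expected squared determinant is $Z(\Gamma)$. If $c>0$, the expected squared volume spanned by rows $2,\dots,d$ is at most $dc^{-2}Z(\Gamma)$.*

*Proof.* Expand the wedge product of the rows in a set $U$ according to the subset $T$ of rows that contribute $a_i$. Different subsets give uncorrelated terms. The minor of $(a_i)_{i\in T}$ on columns $S$ has second moment $|T|!\det\Gamma_S$. The expected squared volume is therefore
$$\sum_{T\subseteq U}c^{2|U\setminus T|}\,|T|!\sum_{|S|=|T|,\ S\cap(U\setminus T)=\emptyset}\det\Gamma_S .$$
For $U=[d]$ we must have $S=T$. For $U=[d]\setminus\{1\}$ we have $S\subseteq T\cup\{1\}$, so each $S$ occurs at most $d$ times. ∎

*Proof of Proposition 3.3.* Given $(h,W_1)$, the matrix $J$ is as in Lemma B.1 with $\Gamma=W_1^TI_MW_1/n$.

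Let $k$ be the number of active neurons, so that $k/d\to\beta>1$ in probability. Multiplying the active rows by independent signs shows that, given $k$, $\Gamma$ has the law of $\frac2{nd}A^TA$ for a standard Gaussian $k\times d$ matrix $A$. In particular, w.h.p.
$$C^{-1}I\preceq d\,\Gamma\preceq CI.\tag{2}$$

Take $j=\lfloor td\rfloor$. For $|S|=j$, $\log\det\Gamma_S$ has the law of $\sum_{i=0}^{j-1}\log\frac{2\chi^2_{k-i}}{nd}$, with independent terms. When $k-d$ has order $d$, this is within $O(1)$ in $L^1$ of $\sum_{i=0}^{j-1}\log\frac{2(k-i)}{nd}$. The same then holds for its average over $S$. Applying the arithmetic–geometric mean inequality to the terms with $|S|=j$ gives, w.h.p.,
$$\log Z(\Gamma)\ge(d-j)\log c^2+\sum_{i=0}^{j-1}\log\frac{2(d-i)(k-i)}{nd}-o(d)=d\Lambda-o(d).$$

Now condition on $(h,W_1)$ satisfying this bound and (2). Let $X_\epsilon=\log\det(JJ^T+\epsilon I)$. Its gradient in $J$ has Frobenius norm at most $\sqrt{d/\epsilon}$. Writing $J=cI+G\Gamma^{1/2}$, we see that $X_\epsilon$ is $O(\epsilon^{-1/2})$-Lipschitz in the standard Gaussian matrix $G$. Gaussian concentration and Lemma B.1 give
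$$\log Z(\Gamma)\le\log\mathbb Ee^{X_\epsilon}\le\mathbb EX_\epsilon+O(1/\epsilon),\qquad\mathrm{Var}\,X_\epsilon=O(1/\epsilon).$$

It remains to remove $\epsilon$. By (2), the squared distance from a row to the span of $d-i$ other rows stochastically dominates $\chi_i^2/(Cd)$. Let $J'$ consist of the first $d-b$ rows, where $b=\lceil\sqrt\epsilon\,d\rceil$. The diagonal entries of $(J'J'^T)^{-1}$ are inverse squared distances with $i=b+1$. Hence
$$\mathbb E\log\det\big(I+\epsilon(J'J'^T)^{-1}\big)\le\epsilon\,\mathbb E\,\mathrm{tr}(J'J'^T)^{-1}\le\frac{C\epsilon d^2}{b-1}.$$

For the last $b$ rows, use the Hadamard–Fischer inequality in $X_\epsilon$ and Gram–Schmidt in $X_0$. Rows have bounded expected squared norm, and $\mathbb E\log\chi^2_i\ge\log i-C$. So for large $d$,
$$\mathbb E(X_\epsilon-X_0)\le\frac{C\epsilon d^2}{b-1}+\sum_{i=1}^b\log\frac{Cd}i=O\big(d\sqrt\epsilon\log(1/\epsilon)\big).$$
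Since $X_\epsilon\ge X_0=2\log|\det J|$, Markov's inequality and $\epsilon\to0$ finish the proof. ∎

## C Proof of the Entropy Bound

Let $u=\mathrm{ReLU}(W_1h)$, so that $\mathbb E\|u\|^2=n$. We first exchange the outputs $y$ for direct noisy observations of $h$ and $u$. We then exchange the observations of $u$ for further observations of $h$.

### C.1 Tools

For $a\in\{h,u\}$, write $S_\lambda(a)=\sqrt\lambda\,a+\xi$. Let $O$ be any other noisy observation of $h$. The I-MMSE identity (Guo et al., 2005) states that the $\lambda$-derivative of $\mathsf I(h;O,S_\lambda(a))$ is $\frac12\mathrm{mmse}(a\mid O,S_\lambda(a))$, which is nonincreasing in $\lambda$. Raising $\lambda$ by $\tau$ therefore increases this information, and equally $\mathsf H(O,S_\lambda(a))$, by an amount between
$$\tfrac\tau2\,\mathrm{mmse}(a\mid O,S_{\lambda+\tau}(a))\quad\text{and}\quad\tfrac\tau2\,\mathbb E\|a\|^2.\tag{3}$$

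**Lemma C.1.** *Let $O=A(h,W)+\xi$, where $A$ lists bounded deterministic multiples of distinct coordinates of $(h,u,F_c(h))$. Then $\log p(O\mid W)$ has variance $O(d)$.*

*Proof.* Up to a constant, this is $\log\int e^{-\|R(x)\|^2/2}\varphi(x)dx$, where $R(x)=A(h,W)+\xi-A(x,W)$. Differentiate with respect to the standard Gaussian variables underlying $(h,\xi,W)$. The gradient is the posterior average of $-(\nabla R)^TR$, and
$$\|\nabla R(x)\|_{\rm op}\le C(1+\|W_1\|)(1+\|W_2\|)\big(1+(\|h\|+\|x\|)/\sqrt d\big).$$
For a posterior sample $x$, the triple $(x,W,R(x))$ has the law of $(h,W,\xi)$. By Jensen's and Hölder's inequalities, the expected squared norm of the gradient is $O(d)$. Apply the Gaussian Poincaré inequality. ∎

The next two lemmas concern scalar variables and involve no weights. The first is a simple form of the continuity principle of Polyanskiy and Wu (2016).

**Lemma C.2.** *Suppose that $A,A'$ are square integrable, $\mathbb E(A-A')^2\le\epsilon^2$, and $\xi$ is independent of $(A,A',Y)$. Then*
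$$\mathsf H(A+\xi\mid Y)\le\mathsf H(A'+\xi\mid Y)+\epsilon+\epsilon^2/2.$$

*Proof.* Let $f$ be minus the log-density of $A'+\xi$ given $Y$. Then $f''\le1$ and $f'(A'+\xi)=\mathbb E[\xi\mid A'+\xi,Y]$. Use $\mathsf H(A+\xi\mid Y)\le\mathbb Ef(A+\xi)$ and expand around $A'+\xi$. ∎

Let $z=\omega+\sqrt V g$, with independent $\omega\sim N(0,1-V)$ and $g\sim N(0,1)$. Define the information carried by one neuron as
$$\iota(V,r)=\mathsf H\big(\sqrt{2r}\,z_++\xi\mid\omega\big)-\mathsf H(\xi)\in[0,r/2].$$

**Lemma C.3.** *The function $\iota$ is jointly continuous, and it is concave and nondecreasing in $V\in[0,1]$. Suppose that $V=1-\cos\vartheta$ with $0<\vartheta\le0.15$. Then, with $\rho=2rV$,*
$$4\iota(V,r)\le\log(1+\theta_1\rho)+\theta_2\rho,\qquad\theta_1=1-0.284\,\vartheta,\quad\theta_2=0.074\,\vartheta .$$

*Proof.* Continuity follows from Lemma C.2. For concavity, write $z$ as a sum of i.i.d. Gaussians $g_1,\dots,g_N$, and let $o=\sqrt{2r}z_++\xi$. The increments of $\mathsf I(g_1,\dots,g_j;o)$ equal $\mathsf I(g_{j+1};o,g_1,\dots,g_j)$. They are nonnegative and, by exchangeability, nondecreasing in $j$. This proves monotonicity and concavity at the points $V=1-j/N$, and hence everywhere.

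For the bound, put $a=\omega/\sqrt V$ and define
$$\nu_\pm=\mathrm{Var}_g\,(a+g)_\pm,\qquad M=\mathbb E_g(a+g)_+\,\mathbb E_g(a+g)_-,\qquad\Phi=\mathbb P_g(a+g>0).$$
The Gaussian maximum-entropy bound, the symmetry of $a$ and Jensen's inequality give
$$4\iota\le\mathbb E\log[(1+\rho\nu_+)(1+\rho\nu_-)]\le\log\big(1+\rho\,\mathbb E(\nu_++\nu_-)+\rho^2\,\mathbb E\nu_+\nu_-\big).$$

Gaussian integration by parts gives $\mathrm{Cov}_g((a+g)_+,g)=\Phi$. Hence $\nu_+=\Phi-M$, and likewise $\nu_-=1-\Phi-M$. The function $M$ is even and log-concave in $a$, so $M\le M(0)=\frac1{2\pi}$.

Two copies of $z$ that are independent given $\omega$ have correlation $\cos\vartheta$. The standard Gaussian quadrant formulas give
$$\mathbb E\,\Phi(1-\Phi)=\frac\vartheta{2\pi},\qquad\mathbb EM=\frac{\sin\vartheta-\vartheta\cos\vartheta}{2\pi V}\ge\frac\vartheta{3\pi}\Big(1-\frac{\vartheta^2}{10}\Big)\ge0.1058\,\vartheta.$$
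Therefore $\mathbb E(\nu_++\nu_-)=1-2\mathbb EM\le\theta_1+\theta_2$, and
$$\mathbb E\nu_+\nu_-=\mathbb E[\Phi(1-\Phi)-M+M^2]\le\frac\vartheta{2\pi}-\Big(1-\frac1{2\pi}\Big)\mathbb EM\le0.0702\,\vartheta\le\theta_1\theta_2 .$$
Thus $4\iota\le\log[(1+\theta_1\rho)(1+\theta_2\rho)]$, which implies the claim. ∎

### C.2 Exchanging the Outputs

Fix $\Delta,r>0$, $q\ge0$ and an integer $L$, and put $K=L^2$. We let $d\to\infty$ before $L\to\infty$. Constants in $O(d/L)$ do not depend on $L$.

**Lemma C.4.** *Let $B\subseteq[d]$. Let $O$ be, up to rescaling, an observation as in Lemma C.1 that uses no coordinate of $F_c(h)$ in $B$. Put $m=\mathrm{mmse}(u\mid O)/n+2\Delta$ and $\tilde y_B=ch_B+\sqrt m\,\xi$. Then*
$$\mathsf H(y_B\mid O)\le\mathsf H(\tilde y_B\mid O)+o(d).$$

*Proof.* Let $W_B$ denote the rows of $W_2$ in $B$, and let $W'$ denote all other weights. Let $p$ and $\tilde p$ be the densities of $y_B$ and $\tilde y_B$ given $(O,W)$. Neither $\tilde p$ nor $\hat u=\mathbb E[u\mid O,W]$ depends on $W_B$.

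For $\theta\in d^{-1}\mathbb Z\cap[0,m]$, put
$$b_\theta=y_B-W_B\hat u+\sqrt\theta\,\xi'$$
with fresh noise $\xi'$. Integrating over $y_B$ gives $\mathbb E[\tilde p(b_\theta)/p(y_B)]=1$. So w.h.p., for all these $\theta$,
$$-\log p(y_B)\le-\log\tilde p(b_\theta)+\sqrt d.\tag{4}$$

The error $\hat m=\|u-\hat u\|^2/n$ has mean $m-2\Delta\le1$. By Markov's inequality, the event $E=\{\hat m\le m-\Delta\}$ has probability at least $\Delta/(1+\Delta)$. On $E$, choose $\theta$ as a function of $\hat m$ so that $|\hat m+\Delta+\theta-m|\le1/d$.

Given $(h,O,W')$, the vector $b_\theta$ has law $N(ch_B,(\hat m+\Delta+\theta)I)$. This is within $O(d^{-1/2})$ in total variation of the conditional law of $\tilde y_B$. Apply Lemma C.1 to $O$, $(O,y_B)$ and $(O,\tilde y_B)$. It shows that on $E$, outside an event of probability $o(1)$,
$$-\log\tilde p(b_\theta)\le\mathsf H(\tilde y_B\mid O)+d^{2/3},\qquad-\log p(y_B)\ge\mathsf H(y_B\mid O)-d^{2/3}.$$
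These two inequalities and (4) hold together with positive probability. The entropies are deterministic, so the claim follows. ∎

Split $[d]$ into blocks $B_1,\dots,B_K$ whose sizes differ by at most one, and let $\tau=r/K$. For each offset $l\in\{0,\dots,L\}$, define recursively in $j$
$$O_{j,l}=\big((y_{B_i})_{i>j},\ (\tilde y_{i,l})_{i<j},\ S_{(j+l)\tau}(u)\big),$$
$$m_{j,l}=\mathrm{mmse}(u\mid O_{j,l})/n+2\Delta,\qquad\tilde y_{j,l}=ch_{B_j}+\sqrt{m_{j,l}}\,\xi.$$
Let $O^-_{j,l}$ be $O_{j,l}$ with its signal-to-noise ratio for $u$ lowered by $\tau$.

By induction on $j$, we have $m_{j,l-1}\ge m_{j,l}$. Indeed, if this holds for the earlier blocks, then $O_{j,l-1}$ can be simulated by adding noise to $O^-_{j,l}$, which can in turn be simulated from $O_{j,l}$.

Put $\phi_{j,l}=\mathsf H(y_{B_j}\mid O_{j,l})$, and for $0\le j\le K$ let
$$T_{j,l}=\big((y_{B_i})_{i>j},\ (\tilde y_{i,l})_{i\le j},\ S_{(j+l)\tau}(u)\big).$$
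For $j,l\ge1$, the simulation property, (3) and Lemma C.4 give
$$\begin{aligned}\mathsf H(T_{j-1,l})&=\mathsf H(O^-_{j,l})+\mathsf H(y_{B_j}\mid O^-_{j,l})\\&\le\mathsf H(O_{j,l})-\tfrac{n\tau}2(m_{j,l}-2\Delta)+\phi_{j,l-1}\\&\le\mathsf H(T_{j,l})-\tfrac{n\tau}2(m_{j,l}-2\Delta)+\phi_{j,l-1}-\phi_{j,l}+o(d).\end{aligned}$$

Sum over $j$ and average over $l=1,\dots,L$. Each $2\phi_{j,l}/|B_j|$ lies between $\log(2\pi e\Delta)$ and $\log(2\pi e(c^2+1+\Delta))$. Hence the $\phi$ terms telescope to $O(d/L)$. By (3), lowering the final ratio from $r+l\tau$ to $r$ also costs $O(d/L)$.

So for some $l$, writing $m_j=m_{j,l}$ and $\tilde y=(\tilde y_{j,l})_j$, we have
$$\mathsf H(y)\le\mathsf H(\tilde y)+\mathsf I(h;S_r(u)\mid\tilde y)-\frac{nr}{2K}\sum_j(m_j-2\Delta)+O(d/L)+o(d).\tag{5}$$

### C.3 Exchanging the Neurons

Let $U=\max_{V\in[0,1]}[2\gamma\,\iota(V,r)-qV]$. We claim that
$$\mathsf I(h;S_r(u)\mid\tilde y)\le\mathsf I(h;S_q(h)\mid\tilde y)+\tfrac d2U+O(d/L)+o(d).\tag{6}$$

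Split the coordinates of $o=S_r(u)$ into nearly equal blocks $C_1,\dots,C_K$. Now let $\tau=q/K$, and redefine
$$O_{j,l}=\big(\tilde y,\ (o_{C_i})_{i>j},\ S_{(j+l)\tau}(h)\big),\qquad\psi_{j,l}=\mathsf I(h;o_{C_j}\mid O_{j,l})\in[0,r|C_j|/2].$$

Let $e$ be the unit vector along $\mathbb E[h\mid O_{j,l},W]$, or a fixed unit vector if this mean is zero. Let $\alpha$ be the angle between $e$ and $h$, and let $\bar\alpha$ be $\alpha$ rounded down to a multiple of $1/d$. Then
$$\mathrm{mmse}(h\mid O_{j,l})\ge\mathbb E\big[\|h\|^2\sin^2\alpha\big]=d\,\mathbb E\sin^2\bar\alpha-o(d).$$

The rows $w_i$ of $W_1$ with $i\in C_j$ are independent of $(h,e)$. Hence
$$w_i^Th=\sqrt{2/d}\,\|h\|\,(a_i\cos\alpha+g_i\sin\alpha),\qquad a_i=\sqrt{d/2}\;w_i^Te,$$
where $(a_i,g_i)$ is standard Gaussian and independent of $(h,\alpha)$.

Each $a_i$ is a function of $(O_{j,l},W)$, and $\bar\alpha$ takes at most $4d$ values. Therefore
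$$\psi_{j,l}\le\log(4d)+\sum_{i\in C_j}\big[\mathsf H(o_i\mid a_i,\bar\alpha)-\mathsf H(\xi_i)\big]\le|C_j|\,\mathbb E\,\iota(\sin^2\bar\alpha,r)+o(d).$$
The middle entropies are not conditioned on $W$. The last step uses Lemma C.2 to replace $(\|h\|/\sqrt d,\alpha)$ by $(1,\bar\alpha)$.

Together, these estimates give $\psi_{j,l}-\frac\tau2\mathrm{mmse}(h\mid O_{j,l})\le\frac{dU}{2K}+o(d)$. Since $O_{j-1,l}=(O_{j,l-1},o_{C_j})$, the chain rule and (3) yield
$$\mathsf I(h;O_{j-1,l})\le\mathsf I(h;O_{j,l})+\frac{dU}{2K}+\psi_{j,l-1}-\psi_{j,l}+o(d).$$
Summing over $j$ and averaging over $l$ as before proves (6).

### C.4 Choosing the Parameters

The remaining observations are linear and Gaussian, so
$$\mathsf H(\tilde y)+\mathsf I(h;S_q(h)\mid\tilde y)-\mathsf H(h)=\sum_j\frac{|B_j|}2\log\big(c^2+m_j(1+q)\big).\tag{7}$$
Combine (5)–(7) and let $L\to\infty$. For all $r>0$ and $q\ge0$,
$$\begin{aligned}\limsup\tfrac2d[\mathsf H(y)-\mathsf H(h)]\le{}&\sup_{m'>0}\big[\log(c^2+m'(1+q))-\gamma rm'\big]\\&+\max_{V'\in[0,1]}\big[2\gamma\,\iota(V',r)-qV'\big]+2\gamma r\Delta.\end{aligned}\tag{8}$$

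Fix $\vartheta\in(0,0.15]$, and take $V,\theta_1,\theta_2$ from Lemma C.3. Set
$$\mu=\theta_1\mu_0+\theta_2,\qquad m=\mu V,\qquad r=r(q)=\frac{1+q}{\gamma(c^2+m(1+q))}\le\frac1{\gamma m}.$$
With this choice of $r$, the first supremum in (8) is attained at $m$.

We can choose $q$ so that the second is attained at $V$. To see this, consider the set of $q$ having a maximizer at least $V$, and the set having a maximizer at most $V$. Both are closed, and they cover $[0,\infty)$. The first contains $0$ by monotonicity. The second contains all large $q$, because $2\gamma\iota\le1/m$. So the sets intersect, and at a common point $V$ is a maximizer by concavity. This choice does not depend on $\Delta$.

The tangent bound for the logarithm at $\mu$ gives
$$\log(c^2+m(1+q))-qV\le\log\mu+c^2/\mu-1+V.$$
With $\rho=2rV$, Lemma C.3 gives
$$2\gamma\iota(V,r)-\gamma rm\le\beta\big[\log(1+\theta_1\rho)-\mu_0\theta_1\rho\big]\le\beta(\mu_0-1-\log\mu_0).$$

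Write $\mu=(1-\epsilon)\mu_0$, so that $\epsilon=(0.284-0.074/\mu_0)\vartheta$. By (1) and $c^2/\mu_0=1-t$, the right side of (8) is at most $\Lambda-\mathcal G+2\Delta/m$, where
$$\mathcal G=-\log(1-\epsilon)-(1-t)\frac\epsilon{1-\epsilon}-V .$$

Since $1\le1/\mu_0\le\gamma/(\gamma-2)\le11/3$, we have $0.012\,\vartheta\le\epsilon\le0.21\,\vartheta$. Hence
$$\mathcal G\ge t\epsilon-\frac{\epsilon^2}{1-\epsilon}-\frac{\vartheta^2}2\ge0.012\,t\vartheta-0.6\,\vartheta^2.$$
The choice $\vartheta=t/100$ gives $\mathcal G\ge6\cdot10^{-5}t^2$. Moreover $t\ge1-c$, because $c^2\ge(1-t)^2$.

If $c=0$ and $\gamma\ge4$, then $t=1$ and $\epsilon\ge0.136\,\vartheta$. The choice $\vartheta=0.136$ gives $\mathcal G\ge\epsilon-\vartheta^2/2\ge0.0092>2/220$.

In both cases $\mathcal G>2s_c$. Taking $\Delta$ small proves Proposition 3.4. ∎

## D Details of Theorem 4.1

The lower bound in part 1 follows from Theorem 3.2. For $c>0$, each $\det(cI+W_2I_MW_1)$ is a nonzero polynomial in the weights, so $\mathcal N_c(h)\le2^n$ almost surely. Together with Theorem 3.1, this gives the upper bound in part 1 for $c\le1/2$.

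From now on let $c>1/2$ and fix $h$ with $\|h\|=\sqrt d$. The other preimages correspond to the nonzero zeros of
$$G(\delta)=c\delta+W_2v(\delta),\qquad v(\delta)=\mathrm{ReLU}(W_1(h+\delta))-\mathrm{ReLU}(W_1h).$$

**Step 1: Restriction to a shell.** The inequality of Carbery and Wright (2001) states that a polynomial $f$ of degree at most $d$ in Gaussian variables satisfies $\mathbb P(|f|\le\epsilon\|f\|_{L^2})\le Cd\epsilon^{1/d}$. Given $W_1$, each of the $2^n$ determinants above is such a polynomial in $W_2$, with mean $c^d$.

So, with probability $1-e^{-\Omega(d)}$, the following all hold:

- Each of these determinants has absolute value at least $c^de^{-nd}$.
- $\|W_1\|\le C$ and $\|W_2\|\le C$.
- $\min_i|(W_1h)_i|>Ce^{-n}$.

On this event, Cramer's rule bounds the norm of every preimage by $e^{nd+O(d)}$. Points within $e^{-n}$ of $h$ share its mask and cannot collide with it. All nonzero zeros therefore lie in the shell $e^{-n}\le\|\delta\|\le e^{2nd}$. Let $\mathcal N'$ count the zeros in this shell.

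**Step 2: The Rice formula.** We use Theorem 6.2 of Azaïs and Wschebor (2009). Let $G$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^d$. Suppose that it is nondegenerate at each point and almost surely has no degenerate zero. Then its expected number of zeros in a Borel set is the integral over that set of
$$\mathbb E\big[|\det\nabla G(\delta)|\ \big|\ G(\delta)=0\big]\,p_{G(\delta)}(0).$$
Given $W_1$, we apply this to each affine piece of $G$, on the part of its region where $v\ne0$. Points with $v=0$ and $\delta\ne0$ are not zeros.

Fix $\delta$ and put $R=c^2n\|\delta\|^2/(d\|v\|^2)$. The density factor is
$$p_{G(\delta)}(0)=(c\|\delta\|)^{-d}\Big(\frac d{2\pi e}\Big)^{d/2}\big(Re^{1-R}\big)^{d/2}.$$

Choose coordinates with $\delta$ along $e_1$ and $h\in\mathrm{span}(e_1,e_2)$. Let $\Gamma=W_1^TI_M(h+\delta)W_1/n$. The conditioning fixes only the component of each row of $W_2$ along $v$, and this component is zero in rows $2,\dots,d$. So the rows of $\nabla G$ remain independent. Rows $2,\dots,d$ are as in Lemma B.1, with a common covariance at most $\Gamma$.

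When $\|W_1\|\le C$, the first row has expected norm $O(1+\sqrt R)$. The conditional expected absolute determinant is thus at most
$$C(1+\sqrt R)\sqrt{d\,Z(\Gamma)}.$$

**Step 3: Averaging over $W_1$.** Both $R$ and the mask at $h+\delta$ depend only on the first two columns of $W_1$. Let $k$ be the number of active neurons there, and put $\eta=(2k/n-1)_+$ and $\lambda=(\log c^{-2})_+$.

Condition on these two columns, with norms at most $C$. Then $\Gamma_{11},\Gamma_{22}\le1$ for large $d$. The other diagonal entries of $\Gamma$ are independent with mean $2k/(nd)$. By Hadamard's inequality,
$$\begin{aligned}\mathbb EZ(\Gamma)&\le d^{O(1)}c^{2d}\max_{j\le d}\frac{d!}{(d-j)!}\Big(\frac{2k}{ndc^2}\Big)^j\\&\le d^{O(1)}c^{2d}\max_{j\le d}e^{j(\eta+\lambda)-j(j-1)/(2d)}\le d^{O(1)}c^{2d}e^{d(\eta+\lambda)^2/2}.\end{aligned}$$

The unit sphere has area at most $\sqrt d\,(2\pi e/d)^{d/2}$. The radial integral $\int dx/x$ over the shell is $O(d^2)$, and $(1+\sqrt R)Re^{1-R}$ is bounded. Hence
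$$\mathbb E\big[\mathcal N'\,\mathbf 1_{\|W_1\|\le C}\big]\le d^{O(1)}\sup_{\delta\ne0,-h}\mathbb E\Big[e^{d(\eta+\lambda)^2/4}\big(Re^{1-R}\big)^{(d-2)/2}\Big],\tag{9}$$
where the integrand is zero if $v=0$.

Since $k\sim\mathrm{Bin}(n,1/2)$, Hoeffding's inequality gives $\mathbb P(\eta>x)\le e^{-nx^2/2}$. As $n\ge2d$, it follows that $\mathbb Ee^{d\eta^2/2}\le2$.

**Step 4: The case $1/2<c\le1$.** Use $Re^{1-R}\le1$ and $(\eta+\lambda)^2\le2\eta^2+2\lambda^2$. Then (9) is at most
$$d^{O(1)}e^{2d\log^2c}\le d^{O(1)}e^{4(1-c)^2d}.$$
Markov's inequality and Step 1 complete parts 1 and 2.

**Step 5: The case $c>1$.** We have $1/R=\frac1{c^2n}\sum_iY_i$, where the $Y_i=dv_i^2/\|\delta\|^2$ are i.i.d. Since ReLU is $1$-Lipschitz, each $Y_i$ is dominated by a $2\chi_1^2$ variable.

Moreover, $(a_+-b_+)^2+(a_--b_-)^2\le(a-b)^2$. By the symmetry $w_i\mapsto-w_i$, this gives $\mathbb EY_i\le1$. Bernstein's inequality now shows that, uniformly in $\delta$,
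$$\mathbb P\Big(R<\frac{2c^2}{1+c^2}\Big)\le e^{-\Omega(d)}.$$

Since $2c^2/(1+c^2)>1$, we obtain $\mathbb E(Re^{1-R})^{d-2}\le e^{-\Omega(d)}$. Here $\lambda=0$, so the Cauchy–Schwarz inequality bounds (9) by $e^{-\Omega(d)}$. Together with Step 1, this proves part 3. ∎
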